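# A Threshold at D = 2d for Covariate Shift Correction with a Random Sufficient Projection and No Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

When a label depends on $D$ features only through $d$ linear combinations, covariate shift can be corrected with the density ratio of those combinations. We ask how accurate any correction can be when neither the regression function nor the densities are smooth. We assume bounded densities, a source density bounded below on a cube, and a target supported in a ball inside the cube. The sufficient subspace is uniformly random and independent of both densities, and the link is any bounded measurable function.

With $n$ samples per domain and $D<2d$, no estimator of the target risk beats the rate $n^{-(D-d)/D}$, even if it is given the subspace and the source density. This rate is attained when the subspace is given. For $D>2d$, we attain $n^{-1/2}$ in probability without being given the subspace or either density. At $D=2d$, we attain $n^{-1/2}$ only when the subspace is given. We also prove stronger lower bounds for bounded importance weights when $D<2d$, and for weights computed from the features alone.

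## 1 Introduction

We observe $n$ labeled source points $(X_i,Y_i)$ with feature density $p$ on $\mathbb R^D$, and $n$ unlabeled target points with density $q$. In both domains $\mathbb E[Y\mid X]=g(W^\top X)$, where $W\in\mathbb R^{D\times d}$ has orthonormal columns and $1\le d<D$. The goal is to estimate
$$\psi=\int g(W^\top x)\,q(x)\,dx .$$
If $Y$ is the loss of a predictor that acts on a sufficient projection $W^\top X$, then $\psi$ is its target risk.

Stojanov, Gong, Carbonell and Zhang [1] proposed to learn $W$ and then reweight by the density ratio of $W^\top X$. They were motivated by regression functions too complex to estimate. Their generalization bound, however, takes $W$ as given and places the loss in a reproducing kernel Hilbert space. It also involves the smallest eigenvalue of a Gram matrix, so it does not give a rate in $n$.

We study how far such a guarantee can be improved when $g$ is merely measurable and $W$ is uniformly random. The answer depends on the number of *discarded* dimensions, $m=D-d$. Under the density bounds stated in Section 4, we prove the following.

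| Estimators allowed | Order of the error |
|---|---|
| All, given $W$ | exactly $n^{-\min\{1/2,\ m/D\}}$ |
| All, given only the samples, when $D>2d$ | exactly $n^{-1/2}$, in probability |
| Weights of bounded mean square, computed from the features and $W$ | at least $n^{-m/(2d)}$, in expectation |
| Any weights computed from the features alone | at least $n^{-m/(2D-d)}$, in expectation |

Thus the parametric rate is attainable when more than half of the dimensions can be discarded, and unattainable when fewer than half can.

**Related Work.** Published rates for this problem rely on smoothness. The analysis of kernel mean matching (KMM) [2] in [3] needs the regression function to be well approximated by the kernel. Local polynomial matching is root-$n$ once that function has half as many derivatives as there are dimensions [4]. The closest follow-up to [1] is by Jiao et al. [5], who replace the ambient dimension by the latent one under Hölder smoothness and an exactly sufficient learned map. The effects of dimension reduction on effective sample size, conformal calibration and causal estimation are studied in [6, 7, 8].

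Without smoothness, Robins and Ritov [9] showed that the corresponding missing-data mean has no uniformly consistent estimator. Higher-order influence functions [10, 11] give rates under low smoothness. Random projections are known to gain derivatives [12, 13], and our estimator for a given $W$ combines these two facts.

Our main contributions are the lower bounds and the estimator for an unknown $W$. The lower bounds of [11] do not apply here, because their hard instances would have to be aligned with $W$. Our estimator borrows from multicalibration [14], minimum-distance selection [15] and doubly robust estimation [16]. Its key lemma uses an $L^2$ duality argument in the style of Córdoba [17].

## 2 Motivation

For $f$ on $\mathbb R^D$, let $f_W(v)=\int_{W^\perp}f(Wv+y)\,dy$ be its projection. Write $\mathcal F$ for the Fourier transform. Fix an even Schwartz kernel $K$ on $\mathbb R^d$ such that $\mathcal FK$ is compactly supported, takes values in $[0,1]$, and equals $1$ on the unit ball. Put $K_R(v)=R^dK(Rv)$ and $H_Rf=f-K_R*f$.

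**Proposition 1** (classical; see [12, 13]). *If $f\in L^2(\mathbb R^D)$ has compact support and $W$ is uniformly random, then*
$$\mathbb E\|H_Rf_W\|_2^2\le CR^{-m}\int_{|z|\ge R}|\mathcal Ff(z)|^2dz .$$

To see this, note that $\mathcal Ff_W(\xi)=\mathcal Ff(W\xi)$ and that $W\xi$ is uniform on a sphere. Polar coordinates turn $\mathbb E\int_{|\xi|\ge R}|\mathcal Ff(W\xi)|^2d\xi$ into $C\int_{|z|\ge R}|z|^{-m}|\mathcal Ff(z)|^2dz$.

Discarding $m$ dimensions therefore supplies $s=m/2$ derivatives. An example suggests the limit of this effect. Perturb $q$ by random signs on cells of side $\delta$. Each fiber of the projection crosses about $\delta^{-m}$ cells, so $q_W$ fluctuates by $\delta^{s}$ for every $W$. A link aligned with these fluctuations moves $\psi$ by $\delta^s$. We will show that the alignment is undetectable when $n^2\delta^D$ is small.

An unknown $W$ creates a second difficulty. Source averages estimate the Fourier coefficients of the product $p(x)g(W^\top x)$. If $p=1+\frac12\cos(2\pi k_0\cdot x)$, this product has spectrum on translates of the true subspace, and a false subspace can pass through them. Proposition 1 says nothing about a subspace selected from such data. Can its benefit be retained when both $W$ and $p$ are unknown?

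## 3 A Low-Dimensional Correction without Smoothness

Let $\mathcal X=[-\frac12,\frac12]^D$, let $\mathbb B$ be the centered ball of radius $\frac14$, and let $u$ be the uniform density on $\mathbb B$. Throughout, $L^{-1}\le p\le L$ on $\mathcal X$ and $q\le Lu$, where $L\ge2$ and $d$ are known. Constants $c,C>0$ depend only on $D,d,L$.

### 3.1 Reweighting with a Given Projection

For every $W$, the density $q_W$ vanishes outside the ball $\mathbb B_d\subset\mathbb R^d$ of radius $\frac14$. There are known constants with $p_W,q_W\le c_+$ everywhere and $p_W\ge c_->0$ on $\mathbb B_d$.

Split both projected samples into three equal parts. From the first parts, form kernel estimates $\tilde p,\tilde q$ with kernel $K_{n^{1/D}}$, clipped to $[c_-,c_+]$ and $[0,c_+]$ respectively. From the second parts, form unclipped estimates $\hat p,\hat q$ with kernel $K_R$, where $R=n^{2/D}$. On $\mathbb B_d$ set
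$$\tilde\beta=\tilde q/\tilde p,\qquad \hat\beta=\tilde\beta+(\hat q-\tilde\beta\hat p)/\tilde p,$$
and set $\hat\beta=0$ elsewhere. Let $\hat\psi_W$ be the average of $\hat\beta(W^\top X_i)Y_i$ over the third source part.

### 3.2 Correcting with an Unknown Projection

Suppose $D>2d$. Identify $\mathcal X$ with the torus, and write $f_k$, $k\in\mathbb Z^D$, for Fourier coefficients. Fix a smooth $\chi:\mathcal X\to[0,1]$ that equals $1$ on $\mathbb B$ and vanishes near the boundary. Put $F(x)=\chi(x)g(W^\top x)$, so that $\psi=\int qF$. Set
$$\eta=\tfrac1{100D},\quad \gamma=\tfrac1{4D+8},\quad \alpha=\tfrac{(1-\eta)d}{2},$$
$$N=n^{(1-\eta)/d},\quad M=n^{2/(2d+1)},\quad t=n^{\eta^3},\quad \Lambda=n^{\eta/5},\quad \varepsilon=n^{-1/2+2\eta}.$$
We measure errors in the norm $\|f\|_-^2=\sum_k\langle k\rangle^{-2\alpha}|f_k|^2$, where $\langle k\rangle=1+|k|$.

Let $\mathcal N$ be a $1/N$-net of the $d$-dimensional subspaces, in the operator norm of their projectors, with $|\mathcal N|\le n^C$. For $V\in\mathcal N$ define
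$$S(V)=\{k\in\mathbb Z^D:\ |k|\le N,\ \operatorname{dist}(k,V)\le t\}.$$
Let $\Pi_V$ retain the frequencies in $S(V)$, and let $P_M$ retain those with $|k|\le M$. Note that $M\le N$. Each of the following steps uses a fresh quarter of the samples.

**(1) Pilot weights, from features only.** Divide $\mathcal X$ into cubes $I$ of side $1/\lceil n^{1/(D+2)}\rceil$. With $\hat P,\hat Q$ the empirical measures, put
$$\beta_0=\min\Big\{\frac{L^2}{|\mathbb B|},\ \frac{\hat Q(I)}{\max(\hat P(I),|I|/L)}\Big\}\quad\text{on }I .$$
Let $\mathcal G$ be the convex hull of the functions $\operatorname{Re}(a\bar b)$, where $\|a\|_2,\|b\|_2\le1$ and $a,b$ have spectra in $S(V),S(V')$ for some $V,V'\in\mathcal N$. Let $\ell$ be the Huber function with $\ell(0)=0$ and $\ell'(y)=\max(-L,\min(y,L))$. Choose $\hat f\in\Lambda\mathcal G$ to minimize $\int\ell(f)\,d\hat P-\int f$, and put $\omega=\ell'(\hat f)$. Define the residuals
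$$r=q-p\beta_0,\qquad \Delta=p\omega-1 .$$

For a known function $h$, averaging $\omega(X_i)(\chi(X_i)Y_i-h(X_i))e^{-2\pi ik\cdot X_i}$ over a block of data estimates the $k$th coefficient of $p\omega(F-h)$ without bias. The coefficients of $\Delta h$ and the number $\int rh$ have analogous unbiased *block estimates*.

**(2) Candidates.** For each $V\in\mathcal N$, start at $h=0$ and make $\lceil\log n\rceil$ updates on separate blocks. Each update adds the block estimate of $\Pi_V(p\omega(F-h))$. It then projects, in $\|\cdot\|_-$, onto the real functions with spectrum in $S(V)$ and $L^2$ norm at most $1$. Call the result $h_V$.

**(3) Tests.** Accept $V$ if the following hold for all $V_1,V_2\in\mathcal N$, with $a=h_V-\Pi_{V_1}h_V$. Each left side is replaced by the median of its estimates over $\lceil\log^2n\rceil$ blocks.

- **T1:** $\|\Pi_{V_2}(p\omega(F-h_V))\|_-\le6\varepsilon$.
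- **T2:** $\|\Pi_{V_2}(\Delta a)\|_-\le\frac14\|a\|_-+\varepsilon$.
- **T3:** $|\int r\,P_Ma|\le2n^{-\gamma}\|a\|_-$.

Put $\hat h=P_Mh_V$ for the first accepted $V$, or $\hat h=0$ if there is none.

**(4) Estimate.** Output
$$\hat\psi=\text{target average of }\hat h(X)\ +\ \text{source average of }\beta_0(X)\big(\chi(X)Y-\hat h(X)\big).$$

Test T1 checks the fit. Tests T2 and T3 check that the part of a candidate lying outside any competing subspace interacts only weakly with the residuals $\Delta$ and $r$.

## 4 Theoretical Analysis

An *instance* consists of $p$, $q$ and a measurable family of conditional laws of $Y$, indexed by $W$, subject to the following assumptions.

**A1** The source density is supported on $\mathcal X$, where $L^{-1}\le p\le L$. The target density satisfies $q\le Lu$.

**A2** We have $|Y|\le1$ and $\mathbb E[Y\mid X]=g(W^\top X)$. The measurable function $g:\mathbb R^d\to[-1,1]$ may depend arbitrarily on $(p,q,W)$.

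**A3** The matrix $W$ is drawn uniformly after $p$ and $q$ are fixed. Given $W$, the two samples are independent and each is i.i.d.

Probabilities include the draw of $W$. A rotation-invariant prior is one way to express that the labeling mechanism is unrelated to the feature distribution [18]. All proofs are in the Appendix.

**Theorem 1.** *For all large $n$ and every estimator $\check\psi$, even one given $W$ and $p$, some instance satisfies*
$$\mathbb P\big(|\check\psi-\psi|\ge c\,n^{-\min\{1/2,\,m/D\}}\big)\ge\tfrac13 .$$
*The same bound holds for the excess target 0–1 risk of any rule that chooses between the two constant classifiers.*

**Theorem 2.** *For every instance, the estimator of Section 3.1 satisfies*
$$\mathbb E|\hat\psi_W-\psi|\le Cn^{-\min\{1/2,\,m/D\}} .$$

**Theorem 3.** *Let $D>2d$. The estimator of Section 3.2, which is not given $W$, $p$ or $q$, satisfies for every $x>0$*
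$$\limsup_{n\to\infty}\ \sup_{\text{instances}}\mathbb P\big(|\hat\psi-\psi|>x/\sqrt n\big)\le C/x^2 .$$

The upper bounds persist, with a larger constant, whenever the law of $W$ has a bounded density relative to the uniform law. This covers a uniform perturbation of fixed size around any projection.

The next result concerns importance weighting itself.

**Theorem 4.** *Let $\check\psi=\frac1n\sum_i\hat\beta_iY_i$, where the real weights are computed without labels, and let $n$ be large.*

*(a) Suppose the weights may use $W$, and that $\mathbb P(\frac1n\sum_i\hat\beta_i^2\le B)\ge\frac12$ in every instance, for some $B\ge1$. Then some instance has $\mathbb E|\check\psi-\psi|\ge c(nB)^{-m/(2d)}$.*

*(b) Suppose the weights do not use $W$. Then some instance has $\mathbb E|\check\psi-\psi|\ge cn^{-m/(2D-d)}$.*

Part (a) covers the reweighting step of [1] with the true $W$, any kernel and any fixed box constraint. For $D<2d$, that step is polynomially slower than Theorem 2.

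Part (b) supports the use of $Y$ in [1] to choose the projection. Since $m/(2D-d)<\frac12$, unsupervised dimension reduction followed by reweighting never has expected error of order $n^{-1/2}$ uniformly over instances.

## 5 Conclusion and Discussions

For a random sufficient projection, the discarded features can replace smoothness assumptions. The parametric rate is attainable for $D>2d$ and unattainable for $D<2d$, whether or not the projection is given.

With an unknown projection, the case $D=2d$ and the exact rate for $D<2d$ remain open. Theorem 3 is asymptotic and holds in probability. Its estimator is designed to locate the threshold and is not practical, and we have not tracked how the constants grow with $D$.

## Appendix A: Lower Bounds

### A.1 The hard instances

Take $p\equiv1$. Fix a smooth radial $\varphi\not\equiv0$, supported in the unit ball, with $|\varphi|\le1$ and $\int\varphi=0$. Its projection $\Phi=\varphi_W$ does not depend on $W$, and it is nonzero because $\mathcal F\varphi$ is radial and nonzero.

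For small $\delta$, let $x_j$ range over the points of $2\delta\mathbb Z^D$ of norm at most $\frac18$. Their number is of order $\delta^{-D}$. With independent uniform signs $\sigma_j$, put
$$q_\sigma(x)=u(x)\Big(1+\tfrac12\sum_j\sigma_j\varphi\big((x-x_j)/\delta\big)\Big),$$
$$a_j(v)=c_1\delta^s\Phi\big((v-W^\top x_j)/\delta\big),\qquad Z_\sigma=\sum_j\sigma_ja_j .$$
At most $C\delta^{-m}$ of the $a_j$ are nonzero at any $v$, so we can choose $c_1$ with $\sum_ja_j^2\le\frac12$. Then
$$(q_\sigma)_W=u_W+c_2\delta^sZ_\sigma,\qquad \|a_j\|_2^2\asymp\delta^D,\qquad \|a_j\|_1\le C\delta^{s+d},\qquad \mathbb E\|Z_\sigma\|_2^2\asymp1 .$$
Choose $\lambda>0$ with $\|K_\lambda*\Phi\|_2\le\frac14\|\Phi\|_2$, and write $H=H_{\lambda/\delta}$. Define
$$g_\sigma=c_3H(\tanh Z_\sigma),\qquad \Psi=\int g_\sigma\,(q_\sigma)_W ,$$
where $c_3=1/(2+2\|K\|_1)$, so that $|g_\sigma|\le\frac12$.

**Lemma 1.** *For some $c_0>0$, $\mathbb E(2c_0\delta^s-\Psi)_+=o(\delta^s)$ as $\delta\to0$. In particular, $\mathbb P(\Psi\ge c_0\delta^s)\to1$.*

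*Proof.* Condition on $W$ and write $Z=Z_\sigma$. Since $H$ is self-adjoint,
$$\Psi=c_3\int\tanh(Z)\,Hu_W+c_2c_3\delta^sG,\qquad G=\int\tanh(Z)\,HZ .$$
As $u$ is radial, Proposition 1 gives $\|Hu_W\|_2=o(\delta^s)$ for every $W$. So the first term is $o(\delta^s)$ in $L^1$.

Put $w=\sum_ja_j^2\le\frac12$. From $y\tanh y\ge y^2-y^4/3$ and $\mathbb EZ^4\le3w^2$ we get $\mathbb E[Z\tanh Z]\ge w/2$ pointwise. Independence of the signs gives $\mathbb E\|K_{\lambda/\delta}*Z\|_2^2\le\frac1{16}\mathbb E\|Z\|_2^2$. By Cauchy–Schwarz, $\mathbb EG\ge\frac14\mathbb E\|Z\|_2^2\ge c$.

Flipping $\sigma_j$ changes $G$ by at most $2\int|a_j|(|HZ|+C)$, again by self-adjointness. Since $\mathbb E|HZ(v)|^2\le C$ for every $v$, Minkowski's inequality bounds the root mean square of this change by $C\|a_j\|_1$. The Efron–Stein inequality now gives $\operatorname{Var}G\le C\delta^{-D+2s+2d}=C\delta^d$. ∎

Let $T$ be the set of $j$ for which the open ball of radius $\delta$ about $x_j$ contains a target point. Obtain $\sigma'$ from $\sigma$ by flipping every sign outside $T$. Define
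$$y_T=\tfrac12(\tanh Z_\sigma+\tanh Z_{\sigma'}),\qquad \bar g=\tfrac12(g_\sigma+g_{\sigma'})=c_3Hy_T .$$

**Lemma 2.** *Replacing $\sigma$ by $\sigma'$ preserves the joint law of the signs, $W$ and all features. Moreover, $\mathbb E\|\bar g\|_2^2\le\mathbb E\|y_T\|_2^2\le Cn\delta^D$.*

*Proof.* The likelihood of the target sample involves only the signs in $T$, which proves the first claim. The mass of each ball under $q_\sigma$ does not depend on $\sigma$, so $T$ is independent of $\sigma$. As $\tanh$ is odd and 1-Lipschitz, $|y_T|\le|\sum_{j\in T}\sigma_ja_j|$. Finally, $|T|\le n$ and $H$ is a contraction on $L^2$. ∎

### A.2 Proof of Theorem 1

Let $\mathbb P_\pm$ be the law of $W$ and the data when $\sigma$ is uniform, the target density is $q_\sigma$, and $Y\in\{-1,1\}$ has conditional mean $\pm g_\sigma(W^\top X)$. Then $\psi=\pm\Psi$.

By Lemma 2, we can generate $\mathbb P_-$ from the same features as $\mathbb P_+$, using the conditional mean $-g_{\sigma'}$. The two conditional means lie in $[-\frac12,\frac12]$ and differ by $2\bar g$. Convexity of relative entropy gives
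$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Cn\,\mathbb E\|\bar g\|_2^2\le Cn^2\delta^D .$$
Take $\delta^D=c/n^2$ with $c$ so small that the total variation distance is at most $\frac14$. Any guess of the sign $\pm$ then errs with average probability at least $\frac38$.

By Lemma 1, with probability at least $\frac38-o(1)$ the guess differs from the sign of $\psi$ and $|\psi|\ge c_0\delta^s\ge cn^{-m/D}$. An estimate with the wrong sign has error at least $|\psi|$, and the worse constant classifier has excess risk $|\psi|$. The same argument with $q=u$ and $g\equiv\pm c/\sqrt n$ gives the bound $cn^{-1/2}$. ∎

### A.3 Proof of Theorem 4

Work under $\mathbb P_+$, and let $\mathcal E=\{\frac1n\sum_i\hat\beta_i^2\le B\}$. If $\mathbb P(\mathcal E)\ge\frac12$, Lemma 1 gives $\mathbb E[\psi1_{\mathcal E}]\ge(c_0-o(1))\delta^s$. By Lemma 2,
$$\mathbb E[\check\psi1_{\mathcal E}]=\mathbb E\Big[1_{\mathcal E}\,\frac1n\sum_i\hat\beta_i\,\bar g(W^\top X_i)\Big].\tag{1}$$

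(a) By Cauchy–Schwarz, (1) is at most $C(Bn\delta^D)^{1/2}$. Taking $\delta^d=c/(nB)$ makes this at most $c_0\delta^s/2$. The expected error is therefore at least $c\delta^s$.

(b) Now we may average over $W$ first, replacing $\bar g(W^\top x)$ in (1) by $\mu(x)=\mathbb E_W\bar g(W^\top x)$. For $f\in L^2(\mathcal X)$, Proposition 1 gives
$$\int f\mu=c_3\,\mathbb E_W\!\int(Hf_W)\,y_T\le C\delta^s\|f\|_2\big(\mathbb E_W\|y_T\|_2^2\big)^{1/2}.$$
Hence (1) is at most $C\delta^s(Bn\delta^D)^{1/2}$. Choose $\delta=n^{-2/(2D-d)}$ and $B=c/(n\delta^D)$. If $\mathbb P(\mathcal E)\ge\frac12$, the expected error is again at least $c\delta^s$.

Otherwise, condition on everything except the labels, which are then independent and bounded with variance at least $\frac34$. Symmetrization and Khintchine's inequality give conditional expected error at least $c(\sum_i\hat\beta_i^2)^{1/2}/n$. Outside $\mathcal E$ this is at least $c\sqrt{B/n}\ge c\delta^s$. In both cases $\delta^s=n^{-m/(2D-d)}$. ∎

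## Appendix B: Proof of Theorem 2

By Proposition 1, $\tilde p$ and $\tilde q$ have mean squared error in $L^2(\mathbb B_d)$ at most $C(n^{-m/D}+n^{d/D-1})\le Cn^{-m/D}$. The same bound holds for $\tilde\beta$ as an estimate of $\beta_W=q_W/p_W$.

Condition on $W$ and the first sample parts, and let $\bar\beta$ be the conditional mean of $\hat\beta$. On $\mathbb B_d$,
$$\bar\beta-\beta_W=(\tilde\beta-\beta_W)(1-p_W/\tilde p)-(H_Rq_W-\tilde\beta H_Rp_W)/\tilde p .$$
The conditional bias is $\int_{\mathbb B_d}(\bar\beta-\beta_W)gp_W$. By Cauchy–Schwarz and Proposition 1, its expected absolute value is at most $C(n^{-m/D}+R^{-s})$.

The conditional variance has two parts. Averaging over the third sample part contributes at most $\frac Cn\mathbb E\int\hat\beta^2\le\frac Cn(1+R^d/n)$. The remaining part is the variance of $\int\hat\beta gp_W$. Up to an additive constant, this integral is a difference of two sample averages of $K_R$ convolved with bounded functions, so its variance is at most $C/n$. Therefore
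$$\mathbb E|\hat\psi_W-\psi|\le C\big(n^{-1/2}+n^{-m/D}+R^{-s}+R^{d/2}/n\big).$$
For $R=n^{2/D}$, the last two terms both equal $n^{-m/D}$. ∎

## Appendix C: Proof of Theorem 3

Here $m\ge d+1$, and $W$ also denotes its column span. "With high probability" means with probability $1-o(1)$, uniformly over instances.

We use the following volume bound repeatedly. A ball of radius $\rho\ge1$ contains at most $Ct^m\rho^d$ lattice points within distance $2t$ of a given $d$-dimensional subspace.

### C.1 A random subspace against an arbitrary one

**Lemma 3.** *Let $\xi\ne0$, and let $z_\perp$ be the component of $z$ orthogonal to $\xi$. Then*
$$\mathbb P(\operatorname{dist}(\xi,W)\le x)\le C\Big(\frac x{|\xi|}\Big)^m,\qquad \mathbb P(\operatorname{dist}(\xi,W)\le x,\ \operatorname{dist}(z,W)\le y)\le C\Big(\frac{xy}{|\xi||z_\perp|}\Big)^m .$$

*Proof.* Realize $W$ as the kernel of a standard Gaussian $m\times D$ matrix $\mathbf G$. The kernel is independent of $\|\mathbf G\|$, and $|\mathbf G\xi|\le\|\mathbf G\|\operatorname{dist}(\xi,W)$. So the second probability is at most $2\,\mathbb P(|\mathbf G\xi|\le Cx,\ |\mathbf Gz|\le Cy)$, and similarly for the first. The vector $\mathbf G\xi$ has covariance $|\xi|^2I_m$, and given it, $\mathbf Gz$ is Gaussian with covariance $|z_\perp|^2I_m$. ∎

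Put $S_W=\{k\in\mathbb Z^D:\operatorname{dist}(k,W)\le2t\}$. For $R=1,2,4,\dots$, put $A_R=\{k:R\le\langle k\rangle<2R\}$. For $f\in L^2(\mathcal X)$ define
$$\Gamma_{R,R'}(f)=\max_{V\in\mathcal N}\ \sup_{a,b}\Big|\int fa\bar b\Big| ,$$
where $\|a\|_2,\|b\|_2\le1$, the spectrum of $a$ lies in $S_W\cap A_{R'}$, and that of $b$ lies in $S(V)\cap A_R$. The maximizing $V$ may depend on $W$.

**Lemma 4.** *With $\kappa=\min(1,R/R')$, every fixed $f$ satisfies*
$$\mathbb E\,\Gamma_{R,R'}(f)^2\le Ct^{3m}\kappa^{m-1}\|f\|_2^2 .$$

*Proof.* **Localization.** Partition $\mathbb Z^D$ into cubes $Q$ of side $R$. Define $\Gamma_Q$ by further restricting the spectrum of $a$ to $Q$. Cauchy–Schwarz gives $\Gamma_{R,R'}^2\le\sum_Q\Gamma_Q^2$.

Only the part $f_Q$ of $f$ with frequencies within $2R$ of $-Q$ contributes to $\Gamma_Q$, and $\sum_Q\|f_Q\|_2^2\le C\|f\|_2^2$. It therefore suffices to prove the bound for each $\Gamma_Q$, with $f_Q$ in place of $f$.

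**Duality.** Let $E_Q$ be the event that $S_W\cap A_{R'}\cap Q$ is nonempty. Choose maximizers $V,a,b$ as functions of this finite set, with $\int f_Qa\bar b=\Gamma_Q$, and with $a=0$ outside $E_Q$. Then
$$\mathbb E\Gamma_Q^2\le\|f_Q\|_2\,\big\|\mathbb E[\Gamma_Qa\bar b]\big\|_2 .$$
Let $W'$ be an independent copy of $W$, with corresponding $V',a',b',\Gamma_Q'$. Expanding the square and regrouping the four factors gives
$$\big\|\mathbb E[\Gamma_Qa\bar b]\big\|_2^2=\mathbb E\Big[\Gamma_Q\Gamma_Q'\int(ab')\overline{(a'b)}\Big]\le\mathbb E\big[\Gamma_Q'\|ab'\|_2\cdot\Gamma_Q\|a'b\|_2\big]\le\mathbb E\big[\Gamma_Q'^{\,2}\|ab'\|_2^2\big].$$
The regrouping pairs $W$ with $V'$, which is independent of it.

Let $J(W,V')$ count the $z\in\mathbb Z^D$ with $\operatorname{dist}(z,W)\le4t$ and $\operatorname{dist}(z,V')\le2t$. Any two representations of a frequency of $ab'$ as a sum differ by such a $z$. Hence $\|ab'\|_2^2\le1_{E_Q}J(W,V')$ by Cauchy–Schwarz. Conditioning on $W'$ and combining the displays, we obtain
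$$\mathbb E\Gamma_Q^2\le\|f_Q\|_2^2\ \max_{V'\in\mathcal N}\mathbb E[1_{E_Q}J(W,V')].\tag{2}$$

**Counting.** If $R'\le4R$, Lemma 3 and the volume bound give $\mathbb EJ\le Ct^{2m}\sum_{\rho\text{ dyadic}}\rho^{d-m}\le Ct^{2m}$, which suffices.

Otherwise, fix $\xi\in Q\cap A_{R'}$. Then $|\xi|\ge R'/2$, and $E_Q$ implies $\operatorname{dist}(\xi,W)\le CRt$. Applying Lemma 3 to $\xi$, to the pair $(\xi,z)$, and to $z$ gives
$$\mathbb P\big(E_Q,\ \operatorname{dist}(z,W)\le4t\big)\le Ct^{2m}\kappa^m\rho(z)^{-m},\qquad \rho(z)=\max(1,|z_\perp|,\kappa|z|).$$
The set $\{z:\rho(z)\le\rho\}$ is covered by $C/\kappa$ balls of radius $C\rho$. It therefore contains at most $Ct^m\rho^d/\kappa$ lattice points within $2t$ of $V'$. Summing over dyadic $\rho$ bounds the maximum in (2) by $Ct^{3m}\kappa^{m-1}$. ∎

### C.2 The pilot weights

**Lemma 5.** *The residuals $r$ and $\Delta$ are bounded by $C$ and independent of $W$. Moreover:*

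*(i) $\mathbb E\sum_k\langle k\rangle^{-1}|r_k|^2\le Cn^{-1/(D+2)}$.*

*(ii) $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is deterministic and bounded by $C$, $\sup_{f\in\mathcal G}|\int\Delta_1f|\le L/\Lambda$, and $\mathbb E\|\Delta_2\|_2^2\le Cn^{-\eta/5}$.*

*Proof.* The pilots are clipped and use only features, whose law does not involve $W$. This gives the first claim.

(i) Let $\beta^*=\int_Iq/\int_Ip$ on each cube $I$. Binomial variances give $\mathbb E\|\beta_0-\beta^*\|_2^2\le C/(n|I|)\le Cn^{-2/(D+2)}$. The function $q-p\beta^*$ has mean zero on each cube, so Poincaré's inequality bounds its $H^{-1}$ norm by $Cn^{-1/(D+2)}$. Thus $\mathbb E\sum_k\langle k\rangle^{-2}|r_k|^2\le Cn^{-2/(D+2)}$. Now apply Cauchy–Schwarz with $\|r\|_2\le C$.

(ii) Let $f^*$ minimize $\mathcal J(f)=\int p\,\ell(f)-\int f$ over $\Lambda\mathcal G$, and put $\Delta_1=p\ell'(f^*)-1$. Optimality gives $\int\Delta_1(f-f^*)\ge0$ for all $f\in\Lambda\mathcal G$. Since $\mathcal G$ is symmetric and $pL\ge1$,
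$$\Lambda\sup_{f\in\mathcal G}\Big|\int\Delta_1f\Big|\le\int\big(f^*-pf^*\ell'(f^*)\big)\le L .$$
As $\ell$ is convex and $\ell'$ is 1-Lipschitz, $\ell(y)-\ell(y^*)-\ell'(y^*)(y-y^*)\ge\frac12(\ell'(y)-\ell'(y^*))^2$. Together with optimality, this gives $\|\Delta_2\|_2^2\le2L(\mathcal J(\hat f)-\mathcal J(f^*))$.

By symmetrization and contraction, the expectation of the right side is at most $C\Lambda$ times the Rademacher complexity of $\mathcal G$. That complexity is
$$\mathbb E\max_{V,V'\in\mathcal N}\Big\|\frac1{n'}\sum_{i\le n'}\zeta_i\,\mathbf e_V(X_i)\mathbf e_{V'}(X_i)^*\Big\| ,$$
where $n'=\lfloor n/4\rfloor$, the $\zeta_i$ are random signs, and $\mathbf e_V(x)=(e^{2\pi ik\cdot x})_{k\in S(V)}$.

We use the matrix Bernstein inequality [19, Theorem 1.6]. It states that independent centered $d_1\times d_2$ matrices $B_i$ of norm at most $b$ satisfy
$$\mathbb P\Big(\Big\|\sum_iB_i\Big\|\ge x\Big)\le(d_1+d_2)e^{-x^2/(2v+2bx/3)},$$
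where $v=\max(\|\sum_i\mathbb EB_iB_i^*\|,\|\sum_i\mathbb EB_i^*B_i\|)$.

Here $b=\max_V|S(V)|\le Ct^mn^{1-\eta}$ and $v\le n'Lb$. A union bound over $\mathcal N^2$ bounds the complexity by $C(b\log n/n)^{1/2}\le Cn^{-2\eta/5}$. Multiplying by $\Lambda$ proves (ii). ∎

### C.3 Properties of the true subspace

Let $V^*\in\mathcal N$ be nearest to $W$, and put $F_0=\Pi_{V^*}F$. Then $S(V^*)\subset S_W$ and $\|F_0\|_2\le1$.

**Lemma 6.** *With high probability, the following hold for all $V\in\mathcal N$ and all $a$ with spectrum in $S(V^*)$:*
$$\|\Pi_V(\Delta a)\|_-\le\tfrac14\|a\|_-,\tag{3}$$
$$\|\Pi_V(p\omega(F-F_0))\|_-\le\varepsilon,\tag{4}$$
$$\Big|\int ra\Big|\le n^{-\gamma}\|a\|_- .\tag{5}$$
*Moreover, $\mathbb E|\int r(F-P_MF_0)|=o(n^{-1/2})$.*

*Proof.* **Bound (3).** Define $\Gamma^*_{R,R'}\le\Gamma_{R,R'}$ by using $S(V^*)$ in place of $S_W$. A dyadic decomposition gives
$$\|\Pi_V(\Delta a)\|_-\le C\|a\|_-\sum_{R,R'\le N+1}(R'/R)^\alpha\,\Gamma^*_{R,R'}(\Delta).$$
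Since $m-1\ge d$, Lemmas 4 and 5 imply
$$\mathbb E\Gamma^*_{R,R'}(\Delta_1)\le\min(L/\Lambda,\ Ct^{2m}\kappa^{d/2})\le Ct^{2m}\Lambda^{-\eta}\kappa^\alpha,$$
$$\mathbb E\Gamma^*_{R,R'}(\Delta_2)\le Ct^{2m}n^{-\eta/10}\kappa^\alpha .$$
Also $(R'/R)\kappa\le1$. The sum therefore has expectation at most $Ct^{2m}n^{-\eta^2/5}\log^2n=o(1)$, and Markov's inequality gives (3).

**Bound (4).** For a unit vector $v\perp W$, the weak derivative $\partial_v^jF=(\partial_v^j\chi)\,g(W^\top\cdot)$ is bounded for every $j$. Hence, taking $j$ and then $n$ large,
$$\sum_{\operatorname{dist}(k,W)>t/2}|F_k|^2\le C_jt^{-2j}\le n^{-2}.\tag{6}$$
Up to an $L^2$ error of $1/n$, the function $F-F_0$ thus equals the part $F^{\rm hi}$ of $F$ with spectrum in $S_W\cap\{|k|>N\}$. We have $\Pi_VF^{\rm hi}=0$, and Lemma 4 gives
$$\mathbb E\max_V\|\Pi_V(\Delta F^{\rm hi})\|_-\le\sum_{R\le N+1}\ \sum_{R'\ge N/2}R^{-\alpha}\,\mathbb E\Gamma_{R,R'}(\Delta)\le Ct^{2m}N^{-\alpha}=o(\varepsilon).$$
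This proves (4).

**Bound (5).** Lemma 3 gives $\mathbb P(k\in S_W)\le Ct^m\langle k\rangle^{-m}$. Since $2\alpha-m\le-1$, Lemma 5(i) yields
$$\mathbb E\sum_{k\in S_W}\langle k\rangle^{2\alpha}|r_k|^2\le Ct^mn^{-1/(D+2)}=o(n^{-2\gamma}).$$
Markov's inequality and Cauchy–Schwarz give (5).

**The last claim.** By (6) and $M\le N$,
$$\mathbb E\Big|\int r(F-P_MF_0)\Big|\le\frac Cn+\Big(\mathbb E\sum_{k\in S_W,\,|k|>M}|r_k|^2\Big)^{1/2}\le\frac Cn+C(t/M)^{m/2}.$$
This is $o(n^{-1/2})$ because $M^{m/2}\ge n^{(d+1)/(2d+1)}$. ∎

### C.4 Completing the proof

Condition on $W$ and Step 1, and suppose that (3)–(5) hold.

**Accuracy of the block estimates.** Every block has at least $cn/\log^2n$ points, and the functions $h$ and $a$ used in Steps 2 and 3 have $L^2$ norm at most $1$. Each estimated Fourier coefficient therefore has variance at most $C\log^2n/n$. The mean squared error of a block estimate in $\|\cdot\|_-$ is at most
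$$\frac{C\log^2n}{n}\max_V\sum_{k\in S(V)}\langle k\rangle^{-2\alpha}\le Ct^mn^{\eta-1}\log^2n=o(\varepsilon^2/\log n).$$
In T3, the standard deviation of a block estimate is at most $CM^\alpha\|a\|_-\log n/\sqrt n=o(n^{-\gamma})\|a\|_-$.

By Chebyshev's inequality, with high probability every update for $V^*$ has noise at most $\varepsilon$. Chebyshev's and Hoeffding's inequalities show that each median in Step 3 is accurate except with probability $e^{-c\log^2n}$. Here "accurate" means within $\varepsilon$ for T1 and T2, and within $n^{-\gamma}\|a\|_-$ for T3. There are at most $n^C$ medians, so with high probability all are accurate.

**The true subspace is accepted.** Before projection, an update for $V^*$ changes the error $h-F_0$ into
$$\Pi_{V^*}\big(\Delta(F_0-h)\big)+\Pi_{V^*}\big(p\omega(F-F_0)\big)+\text{noise}.$$
The projection is onto a convex set containing $F_0$, so it does not increase the error. By (3) and (4), the new error is at most $\frac14\|h-F_0\|_-+2\varepsilon$. Consequently $\|h_{V^*}-F_0\|_-\le3\varepsilon$.

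The true value in T1 is then at most $\varepsilon+\frac54\cdot3\varepsilon<5\varepsilon$. Bounds (3) and (5) show that $V^*$ also passes T2 and T3.

**Every accepted candidate is accurate.** Let $V$ be accepted, and put
$$a=h_V-\Pi_{V^*}h_V,\qquad b=F_0-\Pi_{V^*}h_V .$$
Then $F_0-h_V=b-a$. The spectrum of $b$ lies in $S(V^*)$, and that of $a$ lies in $S(V)\setminus S(V^*)$. We have the identity
$$b-a=p\omega(F-h_V)-p\omega(F-F_0)-\Delta b+\Delta a .$$
Apply $\Pi_{V_2}$ and bound the four terms by T1, (4), (3), and T2 with $V_1=V^*$. This gives
$$\|\Pi_{V_2}(b-a)\|_-\le10\varepsilon+\tfrac14(\|a\|_-+\|b\|_-).$$
For $V_2=V^*$ the left side equals $\|b\|_-$, and for $V_2=V$ it is at least $\|a\|_-$. Adding the two inequalities yields $\|a\|_-+\|b\|_-\le40\varepsilon$.

**The final error.** Given $W$ and Steps 1–3, the bias of $\hat\psi$ is
$$\int r(\hat h-F)=\int rP_Ma-\int rP_Mb-\int r(F-P_MF_0).$$
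By T3 and (5), the first two terms are at most $Cn^{-\gamma}\varepsilon$ in absolute value. This is $o(n^{-1/2})$ because $2\eta<\gamma$. By Lemma 6, the third term is $o(n^{-1/2})$ with high probability.

Finally, $\beta_0$, $p$ and $q$ are bounded and $\|\hat h\|_2\le1$, so the conditional variance of $\hat\psi$ is at most $C/n$. Chebyshev's inequality proves Theorem 3. ∎
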